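# When Can a Representational Disparity Beat a Group Shift?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ravishankar, Shah and Neill equalize downstream outcomes across groups by adding ReLU nodes of small $L1$ weight to a model of a human decision-maker. We ask how much weight such a correction can save over a *group shift*, which adds one constant per group to the decision logit, and whether the saving can be found efficiently. Suppose that a positive decision never harms its recipient. With $K$ groups, the largest possible saving is a factor $\rho=\sqrt K$ under reference coding of the groups and $\rho=\sqrt{\lceil K/2\rceil}$ under one-hot coding. The same constant is a computational threshold. For every fixed ratio strictly between $1$ and $\rho$, approximating the cheapest correction with residual disparity $\eta$ takes time $N^{\Theta(\log(1/\eta))}$ on inputs of size $N$. This holds for small constant $\eta$ and for $\eta=1/N$, and the lower bound assumes the Exponential Time Hypothesis. Ignoring all non-sensitive attributes therefore gives the best worst-case ratio available in polynomial time.

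## 1 Introduction

An agency that awards housing vouchers may find that its applicants obtain housing at different rates in different groups. Ravishankar, Shah and Neill [1] propose a way to tell the agency what to change. They fit a shallow network to its decisions and attach extra hidden nodes, called representational disparity nodes. These are trained to equalize the outcome under an $L1$ penalty. The surviving weights are read as an explanation of the disparity and as advice to the decision-maker.

Their theory and their experiments give different pictures of this advice. In the theory, the sensitive attribute is independent of the other attributes and the human's bias is a constant logit gap. The optimal correction then uses the sensitive attribute alone. On the Adult data, the correction for a gender gap instead puts its largest weight on the attribute *relationship_Husband*. This raises a question: what can the other attributes contribute to the cheapest correction, and can an algorithm find that contribution?

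Our contributions are the following.

1. *Size of the saving:* For every population, a group shift is within a factor $\rho$ of optimal. The constant depends only on how the groups are coded, and it is sharp. For two groups it is $\sqrt2$ with the coding of [1] and $1$ with one-hot coding.
2. *Form of the saving:* With the coding of [1], two nodes suffice. The other attributes appear in only one of them, all with the same sign.
3. *Algorithm:* A correction within $1+\varepsilon$ of optimal, with residual disparity $\eta$, needs only $O(\log(1/\eta))$ attributes and can be found in quasi-polynomial time.
4. *Matching lower bound:* Under the Exponential Time Hypothesis (ETH), any ratio below $\rho$ requires the same running time, up to a constant in the exponent. This is our main result.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states and interprets the theorems, and Section 5 returns to the Adult example. Section 6 concludes. All proofs are in Appendix A.

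## 2 Related Work

The closest work is [1], which builds on fair representation learning [2]. Its theorems identify the optimal correction for two groups under the assumptions described above, with an outcome that does not depend directly on the group. We drop these assumptions and keep only a sign condition on the effect of the decision.

Group-specific thresholds are known to be optimal for classification error under demographic parity [3, 4]. That objective is a sum over individuals, whereas ours is a norm on network weights, and group shifts can fail to minimize it. The coding of a protected attribute is known to affect fairness [5]. Hardness results exist for learning fair predictors [6] and for finding less discriminatory ones [7], but they concern accuracy rather than the size of a correction. By the usual rescaling argument [8], the penalty of [1] is a concave penalty on node amplitudes, of the kind studied for sparsity in [9, 10].

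Our algorithm uses the sampling method of Maurey and of Lipton, Markakis and Mehta [11]; see also [12, 13]. The additional step is to repair the sampling error with a cheap group shift.

Quasi-polynomial lower bounds from ETH were developed for free games [14], were recently sharpened in the accuracy parameter [15], and have been transferred to selecting mixtures of columns [16]. Those bounds lose lower-order factors in the exponent. Lower bounds for learning $L1$-bounded halfspaces with a margin [17] assume Gap-ETH and restrict the output to a halfspace. We need a bound that holds against networks of any width and any constant multiple of the optimal norm, with no loss in the order of the exponent.

The reduction borrows four ideas:

- the row and column tests of the Ligero proof system [18];
- algebraic geometry codes to remove logarithmic losses, as in [19];
- correlated agreement [20, 21], of which we prove the weak form that we need;
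- small subsets that force weights to spread out, as in the Althöfer gadget of [22].

## 3 Our Model

**Notation and Data Generation Process**

An individual has a group $S\in\{0,\dots,K-1\}$, where $K\ge2$, and attributes $\mathbf X\in\mathbb R^d$. The human makes the positive decision $H=1$ with probability $O(x,s)\in(0,1)$. Given decision $h$, the good outcome occurs with probability $Y(x,s,h)$. The effect of the decision is $\alpha(x,s)=Y(x,s,1)-Y(x,s,0)$. The joint law of $(\mathbf X,S)$ is arbitrary.

**Codings and Corrections**

The network reads $z=(x,e(s),1)$, whose last coordinate carries the bias. We consider the two standard choices of $e$.

| Coding | Definition | Constant |
|---|---|---|
| Reference | $e(0)=0$; the other groups get the unit vectors of $\mathbb R^{K-1}$ | $\rho=\sqrt K$ |
| One-hot | the groups get the unit vectors of $\mathbb R^K$ | $\rho=\sqrt{\lceil K/2\rceil}$ |

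The model of [1] is reference coding with $K=2$. A *correction* is a network with any finite number of nodes. It and its cost are
$$f=\sum_i w_i\,\mathrm{ReLU}(\theta_i\cdot z),\qquad B(f)=\sum_i\big(|w_i|+\|\theta_i\|_1\big).$$
A *group shift* is a correction whose weights on $x$ are all zero.

**Objectives**

With $\sigma$ the sigmoid, the outcome rate of group $s$ after correction is
$$P_s(f)=\mathbb E\big[Y(\mathbf X,s,0)+\alpha(\mathbf X,s)\,\sigma(\operatorname{logit}O(\mathbf X,s)+f(\mathbf X,s))\mid S=s\big].$$
The disparity is $A(f)=\max_sP_s(f)-\min_sP_s(f)$. For two groups, $A$ and $B$ are Objectives A and B of [1]. As in the main regime of that paper, parity has priority:
$$\mathrm{OPT}=\inf\{B(f):A(f)=0\}.$$
We write $\mathrm{OPT}_S$ for the same infimum over group shifts.

In computational statements, the input is a finite table of pairs $(x,s)$ with rational values of $x$, $\Pr(x\mid s)$, $O$ and $Y$. Its bit length is $N$, and we are promised that $\mathrm{OPT}<\infty$. A *$(\gamma,\eta)$-solution* is a correction with $B(f)\le\gamma\,\mathrm{OPT}$ and $A(f)\le\eta$.

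## 4 Theoretical Results

We make three assumptions.

(M1) The functions $O$ and $Y$ are known and fixed.

(M2) The attributes lie in $[0,1]^d$.

(M3) A positive decision is never harmful: $\alpha\ge0$.

The experiments of [1] freeze $O$ and $Y$, binarize all attributes, and generate outcomes that satisfy (M3).

**Theorem 4.1.** *For every correction $f$ there is a group shift $g$ with at most two nodes such that*
$$P_s(g)=P_s(f)\ \text{ for all } s,\qquad B(g)\le\rho B(f).$$
*Hence $\mathrm{OPT}_S\le\rho\,\mathrm{OPT}$. For each $K$ and each coding, no smaller constant is valid.*

Since all outcome rates are preserved, the upper bound also applies to the penalized loss $aA+bB$ of [1]. With two one-hot groups we have $\rho=1$. In that case no fact about a voucher applicant other than their group can make the correction cheaper, whatever the source of the human's bias.

The proof replaces $f$ on each group by a constant with the same effect, and then prices these constants.

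Some sign condition is necessary. Let $X$ be a fair bit, and suppose that $O=1/2$ and $Y=H\oplus X$ in one group. No group shift moves that group's rate away from $1/2$, but a weight on $X$ does. Theorem 4.2 of [1] also needs such a condition. If $Y=H\oplus X$ in both groups and $O$ depends only on $s$, the zero correction already achieves parity.

**Theorem 4.2.** *Let $K=2$ with reference coding. Every correction with $A=0$ can be replaced, at no greater cost, by one with $A=0$ of the form*
$$\pm\big[\,us-\mathrm{ReLU}(p\cdot x+b-ts)\,\big],\qquad u,b,t\ge0,\quad p\ge0 .$$
*The sign is $+$ if $P_1(0)\le P_0(0)$ and $-$ otherwise.*

Suppose that the protected group $S=1$ obtains housing less often. Then some cheapest advice uses the non-sensitive attributes only to withhold vouchers. They stand in for the indicator $1-s$ of the reference group, which has norm two.

**Theorem 4.3.** *Fix $K$, a coding and $\varepsilon\in(0,1)$. For $0<\eta\le1/2$, a $(1+\varepsilon,\eta)$-solution can be found in time*
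$$N^{O(\min\{\log(1/\eta),\ \log N\})}\cdot\operatorname{polylog}(1/\eta).$$
*It has $O(1)$ nodes and uses $O(\log(1/\eta))$ attributes. A group shift that is a $((1+\varepsilon)\rho,\eta)$-solution can be found in time $\operatorname{poly}(N,\log(1/\eta))$.*

Nearly optimal advice is therefore always short. The next theorem shows that the time spent searching for it cannot be avoided, even if we only want a slight improvement on the guarantee of a group shift. ETH states that for some $c_0>0$, 3-SAT on $n$ variables cannot be decided in time $O(2^{c_0n})$ [23].

**Theorem 4.4.** *Assume ETH. Fix $K$, a coding and $1\le\gamma<\rho$. There are $c,\eta_0>0$ such that the following hold, even for binary attributes.*

1. *For each fixed $\eta\in(0,\eta_0]$, no algorithm finds a $(\gamma,\eta)$-solution in time $O(N^{c\log(1/\eta)})$.*
2. *No algorithm finds a $(\gamma,1/N)$-solution in time $O(N^{c\log N})$.*

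*If corrections may not read the group at all, both statements hold for every constant $\gamma\ge1$.*

In the model of [1], the approximation threshold for polynomial time is thus exactly $\sqrt2$. That paper recommends training from several random initializations. Under the randomized form of ETH, polynomially many polynomial-time restarts cannot guarantee a better ratio than the group shift does.

The proof builds a population in which a satisfiable formula gives a cheap proxy for group membership, namely the average of $k$ particular attributes. To defeat all other networks, it adds decoy individuals who match the original ones on any small set of attribute blocks. If the formula is unsatisfiable, a network of bounded cost cannot tell enough individuals from their decoys. It must then pay in full for the group coordinates.

## 5 Example

We ran no experiments, but the Adult counts reported in [1] illustrate the role of the coding. Of the men ($S=0$), 18,986 are husbands, with a positive rate of 45%. The other 12,255 have a rate of 9%, and the rate for women is reported as similar.

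Take a population with just these three cells, a rate of 9% for women, and $Y=H$. A small logit change moves a cell's rate in proportion to $O(1-O)$. To first order, the gap closed per unit of $|w|\,\|\theta\|_1$ is as follows.

| Node | Gap closed |
|---|---|
| Raise women, using $s$ | 0.082 |
| Lower men, using $1-s$ | 0.091 |
| Lower everyone, using the bias | 0.101 |
| Lower husbands | 0.150 |
| Lower men, using a one-hot indicator | 0.183 |

The first four nodes are available under reference coding, and *Husband* is the best of them, in agreement with [1]. Under one-hot coding it loses to the group indicator. This calculation is only an illustration. Theorem 4.1 shows in general that with two groups, any strict advantage of a non-sensitive attribute disappears under one-hot coding.

## 6 Conclusion

Non-sensitive attributes can reduce the cost of a fair correction by a factor of up to $\rho$. Under ETH, no polynomial-time algorithm can guarantee any fixed part of that factor. An attribute selected by the $L1$ penalty may reflect the coding of the groups, so it should be checked under a second coding before it is read as a finding about the human. We leave open the threshold for intersectional groups coded by several bits, and the best dependence on $\varepsilon$ in Theorem 4.3.

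## Appendix A: Proofs

### A.1 Preliminaries

Rescaling the incoming and outgoing weights of a node by reciprocal positive factors does not change its output. By the AM–GM inequality, its least cost is $2r_i$, where $r_i^2=|w_i|\,\|\theta_i\|_1$. We always price nodes in this way and use the *normal form*
$$f=\sum_i\pm r_i^2\,\mathrm{ReLU}(\theta_i\cdot z),\qquad\|\theta_i\|_1=1,\qquad B(f)=2\sum_ir_i .$$
By (M2), each ReLU here takes values in $[0,1]$.

For a coordinate $j$ of $z$, put $W_j=\sum_ir_i^2|\theta_{ij}|$. Then
$$|f(z)-f(z')|\le\sum_jW_j|z_j-z'_j|,\qquad |f(z)|\le\sum_jW_jz_j,\qquad\sum_jW_j\le\frac{B(f)^2}4.\tag{1}$$

Let $G=\{0\}$ for reference coding. For one-hot coding, let $G$ be any set of $\lceil K/2\rceil$ groups.

**Lemma A.1.**

*(a) Every $v\in[0,\Delta]^K$ is the vector of values of a one-node group shift of cost at most $2\rho\sqrt\Delta$.*

*(b) Let $\Delta>0$. Suppose that for every $s\in G$ and $s'\notin G$ there is an $x$ with $f(x,s)\ge\Delta$ and $f(x,s)-f(x,s')\ge\Delta$. Then $B(f)\ge2\rho\sqrt\Delta$.*

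*Proof.* (a) For reference coding, use bias $v_0$ and weights $v_s-v_0$. Their norm is at most $K\Delta$.

For one-hot coding, use bias $b$ and weights $v_s-b$. The least norm is $\min_b(|b|+\sum_s|v_s-b|)$. This is convex in $v$, so it is largest at a vertex of the cube. At a vertex with $j$ nonzero entries, the choices $b=0$ and $b=\Delta$ bound it by $\min\{j,K+1-j\}\Delta\le\lceil K/2\rceil\Delta$.

(b) By (1), it suffices to show $\sum_jW_j\ge\rho^2\Delta$. Write $W_s$ for the weight of the coordinate of group $s$.

For reference coding, the differences give $W_{s'}\ge\Delta$ for each of the $K-1$ groups $s'\ne0$. The inequality $f(x,0)\ge\Delta$ gives a further $\Delta$ on the attribute and bias coordinates.

For one-hot coding, form $\lfloor K/2\rfloor$ disjoint pairs with $s\in G$ and $s'\notin G$. Each has $W_s+W_{s'}\ge\Delta$. If $K$ is odd, one $s\in G$ is left over. For it, $f(x,s)\ge\Delta$ gives a further $\Delta$ on its own coordinate, the attributes and the bias. ∎

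### A.2 Proof of Theorem 4.1

Let $c_+$ and $c_-$ be the sums of $r_i^2$ over the positive and negative nodes of $f$. Then $-c_-\le f\le c_+$, so (M3) gives
$$P_s(-c_-)\le P_s(f)\le P_s(c_+).$$
By continuity there is a constant $v_s\in[-c_-,c_+]$ with $P_s(v_s)=P_s(f)$. Realize the positive and negative parts of $v$ by Lemma A.1(a). The total cost is at most
$$2\rho(\sqrt{c_+}+\sqrt{c_-})\le2\rho\sum_ir_i=\rho B(f).$$

For sharpness, take a single attribute $X=\mathbf 1[S\in G]$ and a large $\Lambda$.

- In groups of $G$, set $\operatorname{logit}O=\ln3-\Lambda$ and $Y(\cdot,h)=2h/3$.
- In the other groups, set $O=1/4$ and $Y(\cdot,h)=(1+2h)/3$.

The correction $\Lambda x$ gives every group the rate $1/2$, so $\mathrm{OPT}\le2\sqrt\Lambda$.

Any common rate lies in $(1/3,2/3)$. A group shift $v$ with parity therefore has $v_s>\Lambda-\ln3$ on $G$ and $v_{s'}<\ln3$ outside $G$. Lemma A.1(b) gives $\mathrm{OPT}_S\ge2\rho\sqrt{\Lambda-2\ln3}$. Let $\Lambda\to\infty$. ∎

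### A.3 Proof of Theorem 4.2

Say that $g$ *dominates* $f$ if $g\ge f$ at $s=1$ and $g\le f$ at $s=0$. Absorb $r_i^2$ into $\theta_i$, and write $f=f_+-f_-$, where each part is a sum of terms $\mathrm{ReLU}(\theta_i\cdot z)$. With $u=c_+$, the function $us$ dominates $f_+$.

For a node of $f_-$, let $p_i$ and $b_i$ be the positive parts of its attribute weights and its bias. Put $t_i=\|\theta_i\|_1-\|p_i\|_1-b_i\ge0$. Then
$$p_i\cdot x+b_i\ge\mathrm{ReLU}(\theta_i\cdot z)\ \text{ at }s=0,\qquad p_i\cdot x+b_i-t_i\le\theta_i\cdot z\ \text{ at }s=1.$$
Let $p,b,t$ be the sums over these nodes. The function $\mathrm{ReLU}(p\cdot x+b-ts)$ is at least $f_-$ at $s=0$. By subadditivity of ReLU, it is at most $f_-$ at $s=1$.

Hence $g=us-\mathrm{ReLU}(p\cdot x+b-ts)$ dominates $f$. Its cost is $2\sqrt{c_+}+2\sqrt{c_-}\le B(f)$.

If $A(f)=0$, then (M3) gives $P_1(g)\ge P_0(g)$. When $P_1(0)\le P_0(0)$, some $\lambda g$ with $\lambda\in[0,1]$ achieves parity. In the other case, construct $g$ from $-f$ and use $-\lambda g$. ∎

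### A.4 Proof of Theorem 4.3

Choose a constant $\zeta$ with $1/\zeta$ an integer and $2\rho\sqrt{3\zeta}\le\varepsilon/4$. Let $t$ be the least positive integer with
$$\frac2\zeta e^{-t\zeta^2/2}\le\max\Big\{\frac\eta{4K},\frac1{2N}\Big\}.\tag{2}$$
Thus $t=O(\min\{\log(1/\eta),\log N\})$.

For a budget $R$, put $\Delta=3\zeta R^2$. A *candidate* is a network $\tilde f=\sum_i\pm\tilde r_i^2\,\mathrm{ReLU}(\tilde\theta_i\cdot z)$ in which the $\tilde r_i$ are positive multiples of $\zeta R$ with sum at most $R$, and each $\tilde\theta_i$ is an average of $t$ signed unit vectors. A candidate has at most $1/\zeta$ nodes, uses at most $t/\zeta$ attributes, and costs at most $2R$. There are $N^{O(t)}$ candidates.

**A good candidate exists.** Suppose that $f$ has cost at most $2R$ and gives every group the rate $P^*$. In its normal form, round each $r_i$ down to a multiple of $\zeta R$. This changes $f$ by at most $\sum_i2r_i\zeta R\le2\zeta R^2$.

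Replace each surviving $\theta_i$ by an average of $t$ independent samples. A sample is the $j$th unit vector times $\operatorname{sign}\theta_{ij}$, with probability $|\theta_{ij}|$. By Hoeffding's inequality and a union bound over nodes, each row of the table has $|f-\tilde f|>\Delta$ with probability at most the left side of (2).

Hence, for some outcome, such rows have conditional mass at most $\eta/4$ in every group. This follows by taking expectations if the maximum in (2) is $\eta/(4K)$, and by a union bound over rows otherwise. For this candidate, (M3) gives
$$P_s(\tilde f-\Delta)\le P^*+\eta/4,\qquad P_s(\tilde f+\Delta)\ge P^*-\eta/4\qquad\text{for all }s.\tag{3}$$

**Repair.** Compute all rates to accuracy $\eta/100$. For each candidate, form the intervals $[P_s(\tilde f-\Delta),P_s(\tilde f+\Delta)]$. Accept the candidate if the largest left endpoint exceeds the smallest right endpoint by at most $2\eta/3$. Any candidate satisfying (3) is accepted.

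For an accepted candidate, use bisection to choose $v_s\in[-\Delta,\Delta]$ that brings $P_s(\tilde f+v_s)$ as close as possible to the largest left endpoint. Then $A(\tilde f+v)\le\eta$. By Lemma A.1(a), the cost is at most $2R+4\rho\sqrt\Delta\le2R(1+\varepsilon/4)$.

**Choice of budget.** If the computed value of $A(0)$ is at most $\eta/2$, return zero. Otherwise $A(0)\ge\eta/3$. Since $\sigma$ is $1/4$-Lipschitz and $|f|\le B(f)^2/4$, it follows that $\mathrm{OPT}/2\ge\sqrt{2\eta/3}>\eta$.

Try $R=\eta(1+\varepsilon/4)^j$ for $j=0,1,\dots$, and stop at the first acceptance. This happens with $R\le(1+\varepsilon/4)\mathrm{OPT}/2$. The ratio is at most $(1+\varepsilon/4)^2<1+\varepsilon$, which leaves room to rescale the nodes by rational factors.

Since $|\operatorname{logit}O|\le N$, the zero candidate satisfies (3) once $\Delta\ge N+\ln(4/\eta)$. So only $O(\log(N/\eta))$ budgets are tried.

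For the last claim, run the same algorithm without the attribute coordinates. Each $\tilde\theta_i$ then has at most $(t+1)^{2K+2}$ possible values, so the time is polynomial. The cost is at most $(1+\varepsilon)\mathrm{OPT}_S$, and Theorem 4.1 applies. ∎

### A.5 Proof of Theorem 4.4

We reduce from 1-in-3-SAT with at most $n$ variables and at most $n$ clauses. By sparsification [23] and the standard linear-size reduction from 3-SAT, ETH rules out time $O(2^{c_1n})$ for this problem, for some $c_1>0$.

A *test system* consists of $k$ blocks, an alphabet $\Sigma$ and a set $\mathcal T$ of tests. Each test accepts some of the pairs $(i,a)\in[k]\times\Sigma$. For $\mathbf a\in\Sigma^k$, let $\mathrm{pass}_\tau(\mathbf a)$ be the fraction of blocks $i$ for which $\tau$ accepts $(i,a_i)$. The following lemma is proved in A.6.

**Lemma A.2.** *Fix $\delta\in(0,1)$. Given a formula and an integer $1\le\ell\le\sqrt n$, one can construct in time $2^{O(n/\ell)}$ a test system and an integer $h\ge1$ such that $k=O(\ell)$ and $h\le|\mathcal T|\le2^{O(\ell)}h$, with the following properties.*

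- *If the formula is satisfiable, some $\mathbf a$ has $\mathrm{pass}_\tau(\mathbf a)=1$ for at least $h$ tests.*
- *If it is not, every $\mathbf a$ has $\mathrm{pass}_\tau(\mathbf a)\ge\delta$ for at most $\delta^2h$ tests.*

*The implied constants depend only on $\delta$.*

**The population.** Fix $\gamma'\in(\gamma,\rho)$. Fix $\xi\le1/8$, the reciprocal of an integer, with $\rho\sqrt{1-4\xi}>\gamma'$. Apply Lemma A.2 with $\delta=\xi^2/(2\gamma'^2)$, which is less than $1/8$. Put
$$M=2^{k+1}|\mathcal T|,\qquad\Lambda=\xi^{-1}\ln(16M),\qquad\eta^*=\frac h{8M}.$$
Note that $\sigma(-\xi\Lambda)\le1/(16M)$.

There is one binary attribute for each pair $(i,a)$. Let $x^\tau$ be the indicator vector of the pairs that $\tau$ accepts. For $I\subseteq[k]$ of size $\lfloor\xi k\rfloor$, the *decoy* $x^{\tau,I}$ equals $x^\tau$ on the blocks in $I$ and is zero elsewhere. Let $D\le2^k|\mathcal T|$ be the number of pairs $(\tau,I)$. The groups are defined as follows.

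| Group | $\mathbf X$ | $\operatorname{logit}O$ | $Y(\cdot,0)$ | $\alpha$ |
|---|---|---|---|---|
| $s\in G$ | $x^\tau$, with $\tau$ uniform | $-(1-\xi)\Lambda$ | $0$ | $\lvert\mathcal T\rvert/M$ |
| $s'\notin G$ | $x^{\tau,I}$, with $(\tau,I)$ uniform | $-2\xi\Lambda$ | $h/(2M)$ | $D/M$ |

All the probabilities lie in $[0,1]$ and are rational with $O(\log M)$ bits. The outcome rates satisfy
$$MP_s(f)=\sum_\tau\sigma\big(f(x^\tau,s)-(1-\xi)\Lambda\big),\qquad MP_{s'}(f)=\frac h2+\sum_{\tau,I}\sigma\big(f(x^{\tau,I},s')-2\xi\Lambda\big).\tag{4}$$

**I: If the formula is satisfiable, then $\mathrm{OPT}\le2\sqrt\Lambda$.**

Take $\mathbf a$ from Lemma A.2 and let $g(x)=\frac\Lambda k\sum_ix_{(i,a_i)}$. This is one node of cost $2\sqrt\Lambda$. It equals $\Lambda$ at $x^\tau$ for at least $h$ tests, and it is at most $\xi\Lambda$ at every decoy. By (4),
$$MP_s(g)\ge\tfrac{15}{16}h>\tfrac9{16}h\ge MP_{s'}(g),\qquad MP_s(0)\le\tfrac1{16}<\tfrac h2\le MP_{s'}(0).$$
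Under $\lambda g$, the groups in $G$ share one rate and the other groups share another. By continuity, some $\lambda\in(0,1)$ achieves parity.

**II: If it is unsatisfiable, no $f$ has $A(f)\le\eta^*$ and $B(f)\le2\gamma'\sqrt\Lambda$.**

Suppose that $f$ has both properties. By (1), $\sum_jW_j\le\gamma'^2\Lambda$. Let $W(i)=\sum_aW_{(i,a)}$, and let $I$ consist of the $\lfloor\xi k\rfloor$ blocks with the largest $W(i)$. Every other block has $W(i)\le\gamma'^2\Lambda/(\xi k)$.

Draw $\mathbf a$ at random, with $a_i=a$ with probability $W_{(i,a)}/W(i)$. If $W(i)=0$, choose $a_i$ arbitrarily. For every test $\tau$ and group $s'$, (1) gives
$$|f(x^\tau,s')-f(x^{\tau,I},s')|\le\sum_{i\notin I}W(i)\Pr[\tau\text{ accepts }(i,a_i)]\le\frac{\gamma'^2\Lambda}\xi\,\mathbb E\,\mathrm{pass}_\tau(\mathbf a).\tag{5}$$

Call $\tau$ *detected* if $\mathbb E\,\mathrm{pass}_\tau(\mathbf a)\ge2\delta$. A detected test has $\mathrm{pass}_\tau(\mathbf a)\ge\delta$ with probability at least $\delta$. Summing over tests and applying Lemma A.2 shows that at most $\delta h\le h/8$ tests are detected. For an undetected test, the right side of (5) is at most $\xi\Lambda$.

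Fix $s\in G$ and $s'\notin G$. In (4), discard all decoys except those for our set $I$. Since $P_s(f)\ge P_{s'}(f)-\eta^*$,
$$\sum_\tau\Big[\sigma\big(f(x^\tau,s)-(1-\xi)\Lambda\big)-\sigma\big(f(x^{\tau,I},s')-2\xi\Lambda\big)\Big]\ge\frac h2-\frac h8 .$$
The detected tests contribute at most $h/8$. So for some undetected $\tau$, the bracket is at least $h/(4|\mathcal T|)>\sigma(-\xi\Lambda)$.

For this $\tau$, the first sigmoid exceeds both $\sigma(-\xi\Lambda)$ and the second sigmoid. Therefore
$$f(x^\tau,s)\ge(1-2\xi)\Lambda,\qquad f(x^\tau,s)-f(x^{\tau,I},s')\ge(1-3\xi)\Lambda.$$
By (5),
$$f(x^\tau,s)-f(x^\tau,s')\ge(1-4\xi)\Lambda.\tag{6}$$
Such a test exists for every pair $s,s'$. Lemma A.1(b) now gives $B(f)\ge2\rho\sqrt{(1-4\xi)\Lambda}>2\gamma'\sqrt\Lambda$, a contradiction.

If corrections may not read the group, take $G=\{0\}$, $\xi=1/8$ and any $\gamma'>\gamma$. Case I is unchanged, and (6) is already a contradiction.

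**Running time.** There is a constant $C$ such that $\eta^*/2\ge2^{-C\ell}$, and such that $N$ and the construction time are at most $2^{Cn/\ell}$.

An algorithm for $(\gamma,\eta)$-solutions with $\eta\le\eta^*/2$ decides the formula. Run it up to its time bound, and check the cost and disparity of its output against the bounds in Case II. The gaps between $\gamma$ and $\gamma'$ and between $\eta$ and $\eta^*$ allow this check to be done numerically, in time polynomial in $N$ and the output length.

For part 1, take $\ell=\lfloor\log_2(1/\eta)/C\rfloor$ and let $n$ be large. Then $N^{c\log_2(1/\eta)}\le2^{2cC^2n}$, so the total time is $2^{O(cn+n/\ell)}$. This contradicts ETH when $c$ and $\eta_0$ are small.

For part 2, take $\ell=\lfloor\sqrt n\rfloor$, and pad the table with zero attributes until $N\ge2^{C\ell}$. Then $1/N\le\eta^*/2$ and $N=2^{O(\sqrt n)}$. The total time is $2^{O(cn+\sqrt n)}$, which again contradicts ETH for small $c$. ∎

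### A.6 Proof of Lemma A.2

We use one published result on codes.

**Fact [24, 25].** *For every $\beta\in(0,1)$ and every $q_0$, there are an odd prime power $q\ge q_0$ and a constant $C_0$ with the following property. For each $\ell\ge1$, one can compute in time $\operatorname{poly}(\ell)$ linear codes $\mathcal C\subseteq\mathcal C'\subseteq\mathbb F_q^k$ such that:*

- *$\ell\le\dim\mathcal C\le k\le C_0\ell$;*
- *coordinatewise products of two or three words of $\mathcal C$ lie in $\mathcal C'$;*
- *distinct words of $\mathcal C'$ agree in at most $\beta k$ positions.*

These are the one-point codes of degrees $\lfloor\beta k/3\rfloor$ and $3\lfloor\beta k/3\rfloor$ on the Garcia–Stichtenoth tower. For square $q$, level $j$ has $k=(\sqrt q-1)q^{j/2}$ evaluation points and genus at most $q^{j/2}$. For large $q$, Riemann–Roch gives $\dim\mathcal C\ge\beta k/6$.

We also use the standard *list bound*: if subsets of $[k]$ have size at least $\delta k$ and pairwise intersections at most $\delta^2k/4$, there are at most $2/\delta$ of them. Indeed, by inclusion–exclusion, $\lceil2/\delta\rceil$ such sets would cover at least $2k-3k/4>k$ points.

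Write $\mathbb F=\mathbb F_q$. A *code matrix* is an $m\times k$ matrix $U$ with rows in $\mathcal C$, and $U_i$ denotes its $i$th column. The next lemma is a weak form of correlated agreement [20, 21].

**Lemma A.3.** *Let $\delta,\nu\in(0,1)$ and $\beta\le\delta^3/16$, and let $q$ be large in terms of $\delta$ and $\nu$. Let $T\subseteq[k]$, and let $a_i\in\mathbb F^m$ for $i\in T$. Suppose that for at least a fraction $\nu$ of all $u\in\mathbb F^m$, the word $(u\cdot a_i)_{i\in T}$ agrees with some word of $\mathcal C$ in at least $\delta k$ positions. Then some code matrix has $U_i=a_i$ for at least $\delta k/2$ positions $i\in T$.*

*Proof.* For $c\in\mathcal C$, put $T(u,c)=\{i\in T:u\cdot a_i=c(i)\}$. Call this set *large* if it has at least $\delta k$ elements. Say that $v\in\mathbb F^m$ *fits* a set if $(v\cdot a_i)_i$ agrees with a codeword on all but at most $\delta k/8$ of its elements. Call $u$ *bad for $v$* if $v$ fails to fit some large $T(u,c)$.

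We first show that for any $u,v$, the number $L$ of values $t\in\mathbb F$ with $u+tv$ bad for $v$ is at most a constant $L_0(\delta)$. For each such $t$, choose a large $T_t=T(u+tv,c_t)$ that $v$ does not fit. We may assume $L\ge6/\delta^3$.

By Jensen's inequality, $|T_{t_1}\cap T_{t_2}\cap T_t|$ averages at least $\delta^3k$ over all triples. Triples with a repetition form a fraction at most $3/L$, so the average over distinct triples is at least $\delta^3k/2$. Hence there are $t_1\ne t_2$ such that at least $\delta^3(L-2)/4$ other values $t$ satisfy
$$|T_{t_1}\cap T_{t_2}\cap T_t|\ge\delta^3k/4>\beta k.$$

Choose $b,b'\in\mathcal C$ with $b+t_1b'=c_{t_1}$ and $b+t_2b'=c_{t_2}$. On $T_{t_1}\cap T_{t_2}$ we have $u\cdot a_i=b(i)$ and $v\cdot a_i=b'(i)$. For each of the values $t$ above, $c_t$ and $b+tb'$ thus agree in more than $\beta k$ positions, so they are equal.

Since $v$ does not fit $T_t$, more than $\delta k/8$ positions $i\in T_t$ have $v\cdot a_i\ne b'(i)$. Such a position determines $t$, through
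$$t=\frac{b(i)-u\cdot a_i}{v\cdot a_i-b'(i)}.$$
These sets of positions are therefore disjoint, and $\delta^3(L-2)/4\le8/\delta$. This proves the bound $L_0$.

Averaging over lines, a uniform $u$ is bad for a uniform $v$ with probability at most $L_0/q$. If $q>2L_0/\nu$, some $u$ has a large set $T_0=T(u,c)$ and is bad for fewer than half of all $v$. More than half of all vectors then fit $T_0$, so every vector is a sum of two that do.

Consequently, for every $v$, the word $(v\cdot a_i)_i$ differs from some $c_v\in\mathcal C$ in at most $\delta k/4$ positions of $T_0$. Because $|T_0|-3\delta k/4>\beta k$, the word $c_v$ is unique and $v\mapsto c_v$ is linear. Thus $c_v(i)=v\cdot U_i$ for a code matrix $U$.

If $a_i\ne U_i$, then $v\cdot a_i\ne c_v(i)$ for at least half of all $v$. Averaging over $v$ shows that at most $\delta k/2$ positions of $T_0$ have $a_i\ne U_i$. ∎

**The test system.** Take $\nu=\delta^4/8$ and $\beta\le\delta^3/16$. Take codes from the Fact with $q\ge32/\delta^4$ large enough for Lemma A.3. Choose $J\subseteq[k]$ of size $\ell$ such that restriction maps $\mathcal C$ onto $\mathbb F^J$. Arrange the variables of the formula in a matrix $Z\in\mathbb F^{m\times J}$, where $m=\lceil n/\ell\rceil$.

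Write the equation $Z_{ji}^2=Z_{ji}$ for each variable. For each clause, write the equation saying that its three literals sum to $1$. Since $q$ is odd, these equations are solvable over $\mathbb F$ exactly when the formula is satisfiable.

Index the equations by $[n']^2$, where $n'=\lceil\sqrt{2n}\rceil$, padding with $0=0$. For $\omega=(y,y')\in\mathbb F^{n'}\times\mathbb F^{n'}$, combine them with coefficients $y\otimes y'$ to obtain
$$E_\omega:\qquad\sum_{j\le m}\sum_{i\in J}\big(\lambda_{\omega j}(i)Z_{ji}^2+\mu_{\omega j}(i)Z_{ji}\big)=\kappa_\omega .$$
A matrix that violates some original equation satisfies $E_\omega$ for at most a fraction $2/q$ of all $\omega$. This is because a nonzero bilinear form vanishes with probability at most $2/q$.

Extend each $\lambda_{\omega j}$ and $\mu_{\omega j}$ from $J$ to a word of $\mathcal C$. Put $\Sigma=\mathbb F^m$, and for $(i,a)\in[k]\times\Sigma$ define
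$$Q_\omega(i,a)=\sum_j\big(\lambda_{\omega j}(i)\,a(j)^2+\mu_{\omega j}(i)\,a(j)\big).$$
Call $c'\in\mathcal C'$ *admissible for $\omega$* if $\sum_{i\in J}c'(i)=\kappa_\omega$. For a code matrix $U$, the word $(Q_\omega(i,U_i))_i$ lies in $\mathcal C'$. It is admissible exactly when $U|_J$ satisfies $E_\omega$.

A test is a tuple $(u,\omega,c,c')$ with $u\in\mathbb F^m$, $c\in\mathcal C$ and $c'$ admissible for $\omega$. It accepts $(i,a)$ if
$$u\cdot a=c(i)\quad\text{and}\quad Q_\omega(i,a)=c'(i).$$
Let $h=q^{m+2n'}$ be the number of pairs $(u,\omega)$. Admissible words always exist, so $h\le|\mathcal T|\le q^{2k}h$. Since $\ell\le\sqrt n\le n/\ell$, the construction takes time $2^{O(n/\ell)}$.

**I: The formula is satisfiable.** Extend a solution to a code matrix $U$, and take $a_i=U_i$. For every $(u,\omega)$, the test with $c(i)=u\cdot U_i$ and $c'(i)=Q_\omega(i,U_i)$ accepts all blocks. This gives $h$ tests.

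**II: The formula is unsatisfiable.** Fix $\mathbf a$, and say that a test *succeeds* if $\mathrm{pass}_\tau(\mathbf a)\ge\delta$. By the list bound, at most $2/\delta$ tests succeed for each $(u,\omega)$.

Let $\mathcal U$ be the set of code matrices that agree with $\mathbf a$ in at least $\delta k/2$ columns. The list bound gives $|\mathcal U|\le4/\delta$. Call $\omega$ *exceptional* if $U|_J$ satisfies $E_\omega$ for some $U\in\mathcal U$. At most a fraction $8/(\delta q)$ of all $\omega$ are exceptional.

Fix a non-exceptional $\omega$. By the list bound, at most $2/\delta$ admissible words $c'$ have an agreement set $T=\{i:Q_\omega(i,a_i)=c'(i)\}$ of size at least $\delta k$. Only these words can occur in successful tests.

For each such $c'$, fewer than a fraction $\nu$ of all $u$ occur with $(\omega,c')$ in a successful test. Otherwise Lemma A.3 would give a matrix $U\in\mathcal U$ that agrees with $\mathbf a$ in at least $\delta k/2>\beta k$ positions of $T$. Then $(Q_\omega(i,U_i))_i$ would equal $c'$, and $\omega$ would be exceptional.

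The number of successful tests is therefore at most
$$\frac2\delta\Big(\frac8{\delta q}+\frac{2\nu}\delta\Big)h\le\delta^2h.\qquad∎$$
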